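# On the size of families of Lipschitz functions with the weak monotonicity property on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a nonempty open subset of a real Banach space $E$. Let $\Phi$ be an additive group of Lipschitz functions on $X$ with the weak monotonicity property: the pointwise Lipschitz constant of each $\phi\in\Phi$ is everywhere at least $k\|\phi\|_L$, where $k>0$ is fixed. We show that $\Phi$ is separable whenever $E^*$ is separable. If $E$ is separable and its modulus of asymptotic uniform smoothness is $o(t^2)$, then $\Phi$ embeds linearly into $E^*$ with distortion at most $1/k$. The proof rests on a theorem about almost Fréchet differentiability, with convergent derivatives, of countably many functions on such spaces. As an application, every Lipschitz quotient of a separable reflexive space with modulus $o(t^2)$ is a linear quotient of that space.

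**Keywords:** weak monotonicity property, Fréchet $\Phi$-differentiability, asymptotic uniform smoothness, Lipschitz quotients.

## 1. Introduction

The generic differentiability theorems of Mazur (1933) and Asplund (1968) concern functions supported by linear functionals. Rolewicz (1994, 1999, 2002) replaced the functionals by a family $\Phi$ of Lipschitz functions on a metric space $X$. Write $\|\phi\|_L$ for the Lipschitz constant of $\phi$, and put
$$\operatorname{Lip}\phi(x)=\limsup_{y\to x}\frac{|\phi(y)-\phi(x)|}{d(x,y)}.$$
The hypotheses in Rolewicz (2002) are:

- (a) $\Phi$ is an additive group;
- (sL) $\Phi$ is separable in $\|\cdot\|_L$;
- (wm) there is $k>0$ such that $\operatorname{Lip}\phi(x)\ge k\|\phi\|_L$ for all $\phi\in\Phi$ and $x\in X$.

The last condition is the *weak monotonicity property*. The model case is an open subset $X$ of a Banach space $E$ with separable dual, and $\Phi=E^*|_X$. On the same set there are also nonlinear families satisfying (a) and (wm). This suggests a question which does not seem to have been considered:

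*Can a nonlinear family with the weak monotonicity property be larger than the dual space?*

We give two negative answers.

1. If $E^*$ is separable, then (a) and (wm) imply (sL) (Theorem 3.2).
2. If $E$ is separable and its modulus of asymptotic uniform smoothness satisfies $\bar\rho_E(t)=o(t^2)$, then there is a linear map $T$ from the closed span of $\Phi$ into $E^*$ with $k\|\phi\|_L\le\|T\phi\|\le\|\phi\|_L$ (Theorem 6.1).

The second statement is the main result. It applies, for example, to $\ell_p$-sums of arbitrary finite-dimensional spaces with $2<p<\infty$, and to their subspaces.

If all members of $\Phi$ had a common point of Fréchet differentiability, one could take for $T$ the derivative at that point. Preiss (1990) found such points for a single function on a space with separable dual. For countably many functions they exist on $c_0$ and related spaces (Lindenstrauss and Preiss, 2003), and when $\bar\rho_E(t)=o(t^n)$ for every $n$ (Lindenstrauss, Preiss and Tišer, 2012). For $n$ functions, the latter authors assume $\bar\rho_E(t)=o(t^n\log^{n-1}(1/t))$.

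Under weaker assumptions there are points of $\varepsilon$-Fréchet differentiability (Lindenstrauss and Preiss, 1996; Johnson, Lindenstrauss, Preiss and Schechtman, 2002a). The derivative then depends on $\varepsilon$ and on the chosen functions. For $\Phi$ this yields copies of its finite-dimensional subspaces in $E^*$, but weak limits of these copies may vanish. Our Theorem 5.1 shows that when $\bar\rho_E(t)=o(t^2)$, one operator serves for every $\varepsilon$ and for a whole separable family. The exponent $2$ does not depend on the number of functions.

Each Lipschitz quotient map produces a family satisfying (wm). These maps were studied by Bates, Johnson, Lindenstrauss, Preiss and Schechtman (1999), who proved that they preserve the Asplund property and that Lipschitz quotients of $L_p$, $1<p<\infty$, are linear quotients. Lima and Randrianarivony (2012) obtained the latter conclusion for $\ell_p$, $1<p<2$. We obtain it for every separable reflexive space with $\bar\rho_E(t)=o(t^2)$ (Corollary 6.2).

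Section 2 contains an example and a basic estimate. Separability is proved in Section 3 and applied to $\alpha(\cdot)$-monotone multifunctions in Section 4. Section 5 contains the differentiability theorem, and Section 6 the embedding theorem.

## 2. The weak monotonicity property and maximal slopes

From now on $E\ne\{0\}$ is a real Banach space with closed unit ball $B_E$, and $X\subset E$ is nonempty and open. Functions differing by a constant are identified, so the Lipschitz functions on $X$ form a Banach space under $\|\cdot\|_L$.

If $\Phi$ satisfies (a) and (wm), then its closed linear span satisfies (wm) with the same $k$. Indeed, both sides of the inequality in (wm) are homogeneous and continuous in $\phi$, and the functions $\phi/n$, with $\phi\in\Phi$ and $n\in\mathbb N$, are dense in the span.

**Example 2.1** *Let $X=E=\ell_2(I)$ and $\phi_a(x)=\sum_i a_i|x_i|$ for $a\in\ell_2(I)$. The family $\Phi=\{\phi_a\}$ satisfies* (a) *and* (wm) *with $k=1/\sqrt2$.*

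Clearly $\|\phi_a\|_L=\|a\|$. Fix $x$ and write $a=b+c^+-c^-$, where $b$ is the part of $a$ on the support of $x$, and $c^\pm\ge0$ are the positive and negative parts of the remainder. Put $v^\pm=\pm(b_i\operatorname{sign}x_i)_i+c^\pm$. The one-sided derivative of $\phi_a$ at $x$ in the direction $v^\pm$ equals $\pm\|v^\pm\|^2$. Since $\|v^+\|^2+\|v^-\|^2\ge\|a\|^2$, the claim follows.

Fix an open ball $U\subset X$. For a Lipschitz function $\phi$ and $e\in E$ put
$$h_\phi(e)=\sup\Big\{\frac{\phi(x+te)-\phi(x)}{t}:\ t>0,\ x,\,x+te\in U\Big\}. \tag{2.1}$$
Then $|h_\phi(e)|\le\|\phi\|_L\|e\|$, and $h_\phi(e)$ is sublinear in $\phi$. It is also sublinear in $e$. To see this, divide a segment of direction $e+e'$ into pieces so short that each can be replaced, inside $U$, by a step in direction $e$ and a step in direction $e'$. Hence $(\phi,e)\mapsto h_\phi(e)$ is continuous.

The following estimate is a form of an argument of Fitzpatrick (1984).

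**Lemma 2.2** *Let $z\in U$, $e\in E$, $d\in\mathbb R$, and let $K\subset E$ be bounded. Suppose that, uniformly in $u\in K$,*
$$\phi(z+ru\pm re)-\phi(z+ru)=\pm rd+o(r)\qquad(r\downarrow0). \tag{2.2}$$
*Then, uniformly for $u\in K$ and $w$ in a bounded set,*
$$d-h_\phi(e-w)-o(1)\le\frac{\phi(z+ru+rw)-\phi(z+ru)}{r}\le h_\phi(e+w)-d+o(1). \tag{2.3}$$

*Proof.* For small $r$ all points involved belong to $U$. By (2.1),
$$\phi(z+ru+rw)-\phi(z+ru-re)\le rh_\phi(e+w),$$
$$\phi(z+ru+re)-\phi(z+ru+rw)\le rh_\phi(e-w).$$
Combine these inequalities with (2.2). ■

Condition (2.2) holds with $K=\{0\}$ if the two-sided directional derivative $d=\phi'(z;e)$ exists. It holds for every compact $K$ if $\phi$ is Gateaux differentiable at $z$, because the difference quotients of a Lipschitz function then converge uniformly on compact sets of directions.

## 3. Separability of $\Phi$

**Proposition 3.1** *Let $E^*$ be separable, let $\Psi$ be an uncountable set of Lipschitz functions on $X$, and let $\varepsilon>0$. Then there are distinct $\phi,\psi\in\Psi$ and $z\in X$ with $\operatorname{Lip}(\phi-\psi)(z)\le6\varepsilon$.*

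*Proof.* Fix countable dense sets $Q\subset E$ and $Q^*\subset E^*$. Let $\phi\in\Psi$. By Asplund's theorem, the continuous convex function $h_\phi$ has a point of Fréchet differentiability. Approximating this point and the derivative there, we find $e\in Q$, $x^*\in Q^*$ and a rational $s>0$ such that
$$h_\phi(e+w)\le h_\phi(e)+x^*(w)+\varepsilon s\qquad(\|w\|\le s). \tag{3.1}$$
Next choose $a\in Q\cap U$ and a rational $\tau>0$ with $a+\tau e\in U$ and
$$\phi(a+\tau e)-\phi(a)>\tau\big(h_\phi(e)-\varepsilon s\big). \tag{3.2}$$

There are only countably many tuples $(e,x^*,s,a,\tau)$, so two distinct functions $\phi,\psi\in\Psi$ share one. Add their inequalities (3.2). Since both functions are absolutely continuous along $[a,a+\tau e]$, there is a point $z$ of this segment at which both derivatives in direction $e$ exist and
$$\phi'(z;e)+\psi'(z;e)>h_\phi(e)+h_\psi(e)-2\varepsilon s.$$
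As $\psi'(z;e)\le h_\psi(e)$, we get $\phi'(z;e)>h_\phi(e)-2\varepsilon s$. Lemma 2.2 and (3.1) now give
$$|\phi(z+rw)-\phi(z)-rx^*(w)|\le3\varepsilon sr+o(r)$$
uniformly for $\|w\|=s$. Thus $\operatorname{Lip}(\phi-x^*)(z)\le3\varepsilon$. The same holds for $\psi$. ■

**Theorem 3.2** *The dual $E^*$ is separable if and only if every family of Lipschitz functions on $X$ satisfying* (a) *and* (wm) *satisfies* (sL).

*Proof.* Let $E^*$ be separable and suppose that $\Phi$ is not. Then for some $\eta>0$ there is an uncountable set $\Psi\subset\Phi$ whose members are at mutual distances at least $\eta$. By (a) and (wm), $\operatorname{Lip}(\phi-\psi)(z)\ge k\eta$ for all distinct $\phi,\psi\in\Psi$ and all $z$. This contradicts Proposition 3.1 when $6\varepsilon<k\eta$.

For the converse take $\Phi=E^*|_X$. ■

## 4. $\alpha(\cdot)$-monotone multifunctions and $\Phi$-differentiability

Let $\alpha:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\alpha(t)/t\to0$ as $t\downarrow0$. A multifunction $\Gamma:X\to2^\Phi$ is *$\alpha(\cdot)$-monotone* if
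$$(\phi-\psi)(y)-(\phi-\psi)(x)\le\alpha(\|y-x\|)\qquad(\phi\in\Gamma(x),\ \psi\in\Gamma(y)). \tag{4.1}$$
A function $\phi\in\Phi$ is an *$\alpha(\cdot)$-$\Phi$-subgradient* of $f$ at $x$ if
$$(f-\phi)(y)-(f-\phi)(x)\ge-\alpha(\|y-x\|)\qquad(y\in X).$$
The function $f$ is *Fréchet $\Phi$-differentiable* at $x$ if $\operatorname{Lip}(f-\phi)(x)=0$ for some $\phi\in\Phi$.

Theorem 3.2 allows us to remove (sL) from the generic differentiability theorem. The remaining argument is a variant of those of Preiss and Zajíček (1984) and Rolewicz (1999). We include it because under (wm) the continuity assertion needs care.

**Theorem 4.1** *Let $E^*$ be separable, and let $\Phi$ be a family of Lipschitz functions on $X$ satisfying* (a) *and* (wm).

(i) *If $\Gamma:X\to2^\Phi$ is $\alpha(\cdot)$-monotone and has nonempty values, then $\Gamma$ is single-valued on a residual set $R$, and $\Gamma|_R$ is continuous.*

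(ii) *If $f$ is continuous and has an $\alpha(\cdot)$-$\Phi$-subgradient at every point, then $f$ is Fréchet $\Phi$-differentiable on a residual set.*

*Proof.* By Theorem 3.2 there is a countable dense set $\Phi_0\subset\Phi$. For $\phi\in\Phi_0$, rational $c<k\|\phi\|_L$ and $n\in\mathbb N$, consider the open set
$$\{x:\ \phi(y)-\phi(x)>c\|y-x\|\text{ for some }y\text{ with }0<\|y-x\|<1/n\}.$$
It is dense. Indeed, arbitrarily near any $x$ there is $y$ with $|\phi(y)-\phi(x)|>c\|y-x\|$, and then $x$ or $y$ belongs to the set. On the intersection $X_0$ of these sets we have, by approximation,
$$\limsup_{y\to x}\frac{\phi(y)-\phi(x)}{\|y-x\|}\ge k\|\phi\|_L\qquad(\phi\in\Phi). \tag{4.2}$$

(i) Let $O_\varepsilon$ be the union of all open sets $V$ for which some $\psi\in\Phi_0$ satisfies $\operatorname{dist}(\psi,\Gamma(y))<\varepsilon$ on a dense set of points $y\in V$. By the Baire theorem, $O_\varepsilon$ is dense.

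Take such $V$ and $\psi$, and let $x\in V\cap X_0$ and $\phi\in\Gamma(x)$. For a dense set of $y\in V$, (4.1) gives
$$(\phi-\psi)(y)-(\phi-\psi)(x)\le\varepsilon\|y-x\|+\alpha(\|y-x\|).$$
By continuity and (4.2), $\|\phi-\psi\|_L\le\varepsilon/k$. Thus $\Gamma(V\cap X_0)$ has diameter at most $2\varepsilon/k$, and we may take $R=X_0\cap\bigcap_nO_{1/n}$.

(ii) The subgradients of $f$ form a $2\alpha(\cdot)$-monotone multifunction $\Gamma$. Let $x\in R$ and $\Gamma(x)=\{\phi\}$. The subgradient inequalities at $x$ and at $y\in R$ give
$$|(f-\phi)(y)-(f-\phi)(x)|\le\|\Gamma(y)-\phi\|_L\|y-x\|+\alpha(\|y-x\|).$$
Since $R$ is dense and both $f$ and $\Gamma|_R$ are continuous, $\operatorname{Lip}(f-\phi)(x)=0$. ■

**Example 4.2** In Example 2.1, let $\Gamma(x)$ consist of $0$ and the functions $y\mapsto-|y_i|$ for those $i$ with $x_i=0$. These are subgradients of the zero function, so (4.1) holds with $\alpha=0$.

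If $I$ is uncountable, then $\Gamma$ is nowhere single-valued. Thus Theorem 4.1(i) fails on nonseparable Hilbert spaces.

If $I=\mathbb N$, the points with a zero coordinate are dense, so there is no point at which $\Gamma$ is both single-valued and upper semicontinuous. The restriction to $R$ in (i) is therefore necessary, even under (sL). Under (wm), the generic continuity in Corollaries 4.8 and 4.9 of Rolewicz (2002) has to be understood in this relative sense.

## 5. Almost Fréchet differentiability with convergent derivatives

The modulus of asymptotic uniform smoothness of $E$ is
$$\bar\rho_E(t)=\sup_{\|x\|=1}\ \inf_F\ \sup_{v\in B_F}\|x+tv\|-1,$$
where $F$ runs over the closed subspaces of finite codimension. For an $\ell_p$-sum of finite-dimensional spaces, $\bar\rho_E(t)\le(1+t^p)^{1/p}-1$. A separable space with $\bar\rho_E(t)=o(t)$ has separable dual (see Johnson, Lindenstrauss, Preiss and Schechtman, 2002a).

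**Theorem 5.1** *Let $E$ be separable, with $\bar\rho_E(t)=o(t^2)$ as $t\downarrow0$. Let $\Phi$ be any separable linear space of Lipschitz functions on $X$. Then there are a linear operator $T:\Phi\to E^*$ with $\|T\|\le1$ and points $z_n\in X$ such that*
$$\lim_{n\to\infty}\operatorname{Lip}(\phi-T\phi)(z_n)=0\qquad\text{for every }\phi\in\Phi. \tag{5.1}$$

The idea is to choose a function $\phi$ and a direction $e$ together, by a variational principle, and to let $z_n$ nearly attain the slope $h_\phi(e)$. Changing the function by $t$ then costs $O(t^2)$, while changing the direction by $s$ within a suitable subspace of finite codimension costs $o(s^2)$. Together these costs are too small to accommodate a mixed term of order $ts$.

A comparison of two moduli of this kind appears in Johnson, Lindenstrauss, Preiss and Schechtman (2002a). Variational principles are used for differentiability throughout Lindenstrauss, Preiss and Tišer (2012). Here the joint variation of function and direction makes the derivatives converge in norm.

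We use two known results.

**(G)** A Lipschitz function on an open subset of a separable Banach space is Gateaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure (Phelps, 1978).

**(V)** Let $M$ be a complete metric space, and let $g:M\to\mathbb R$ be continuous and bounded above. Let $\varrho:M\times M\to[0,\infty)$ be continuous and vanish on the diagonal. Suppose that $\varrho(m_n,m_n')\to0$ implies $d(m_n,m_n')\to0$. Then there is a sequence $m_j\to\bar m$ such that $g-\sum_{j\ge1}2^{-j}\varrho(\cdot,m_j)$ attains its maximum at $\bar m$ (Borwein and Preiss, 1987; in this form, Borwein and Zhu, 2005, Theorem 2.5.2).

**Lemma 5.2** *Suppose that $\bar\rho_E(t)=o(t^2)$. Let $(a_j)_{j\ge0}$ be bounded in $E$, and put*
$$\Theta(w)=\sum_{j\ge0}2^{-j}\big(\|a_j+w\|^4-\|a_j\|^4\big). \tag{5.2}$$
*For every $\gamma>0$ there are $s>0$ and a closed subspace $F$ of finite codimension such that $\Theta(w)\le\gamma^2s^2$ for all $w\in sB_F$.*

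*Proof.* Put $\omega(t)=\bar\rho_E(t)+\min(t,t^3)$. Then $\omega(t)=o(t^2)$ and $\omega(t)\le C\min(t,t^2)$ for some $C$. Define
$$\theta_j(s)=\|a_j\|^4\Big[\big(1+\omega(s/\|a_j\|)\big)^4-1\Big]$$
if $a_j\ne0$, and $\theta_j(s)=s^4$ if $a_j=0$. For each $j$ we have $\theta_j(s)=o(s^2)$. Moreover, $\theta_j(s)\le C'(s^2\|a_j\|^2+s^4)$, with $C'$ independent of $j$. By dominated convergence we can fix $s\in(0,1)$ with
$$\sum_j2^{-j}\theta_j(s)\le\gamma^2s^2/2.$$

Choose $N$ with $\sum_{j>N}2^{-j}(\|a_j\|+1)^4\le\gamma^2s^2/2$. Since $\omega>\bar\rho_E$, for each $j\le N$ there is a closed subspace $F_j$ of finite codimension such that
$$\|a_j+w\|^4-\|a_j\|^4\le\theta_j(s)\qquad(w\in sB_{F_j}).$$
Take $F=\bigcap_{j\le N}F_j$. ■

**Lemma 5.3** *If $F\subset E$ is a closed subspace of finite codimension, then $B_E\subset K+3B_F$ for some compact set $K$.*

*Proof.* The unit ball of $E/F$ lies in the convex hull of finitely many points of norm less than $2$. Lift them to points of $E$ of norm less than $2$, and let $K$ be the convex hull of the lifts. For $x\in B_E$ there is $u\in K$ with $x-u\in F$, and then $\|x-u\|\le3$. ■

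*Proof of Theorem 5.1.* We may assume that $\Phi$ is closed. Let $(\phi_i)_{i\ge1}$ be dense in its unit ball, and define
$$J:\ell_2\to\Phi,\qquad J\lambda=\sum_i2^{-i}\lambda_i\phi_i.$$
Then $\|J\|\le1$ and $J$ has dense range. We write $|\cdot|$ for the norm of $\ell_2$.

*Step 1. Choice of a function and a direction.* Put
$$h(\lambda,e)=h_{J\lambda}(e).$$
This function is continuous, and $h(\lambda,e)\le|\lambda|\,\|e\|$. Hence $h(\lambda,e)-|\lambda|^2-\|e\|^4$ is bounded above on $\ell_2\times E$. Apply (V) to it, with
$$\varrho\big((\lambda,e),(\lambda',e')\big)=|\lambda-\lambda'|^2+\|e-e'\|^4.$$
We obtain a bounded sequence $(\lambda^j,e^j)_{j\ge0}$, where $(\lambda^0,e^0)=(0,0)$, such that
$$h(\lambda,e)-\sum_{j\ge0}2^{-j}\big(|\lambda-\lambda^j|^2+\|e-e^j\|^4\big)$$
attains its maximum at some point $(\bar\lambda,\bar e)$. Expanding the squares gives
$$h(\bar\lambda+\mu,\bar e+w)\le h(\bar\lambda,\bar e)+\ell(\mu)+2|\mu|^2+\Theta(w) \tag{5.3}$$
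for all $\mu\in\ell_2$ and $w\in E$. Here $\ell$ is a continuous linear functional, and $\Theta$ is given by (5.2) with $a_j=\bar e-e^j$.

*Step 2. Choice of $z_n$ and $T$.* By (G), all the $\phi_i$ are Gateaux differentiable on a Borel set $D\subset U$ such that $U\setminus D$ is null for every nondegenerate Gaussian measure. By linearity and approximation in $\|\cdot\|_L$, every $\phi\in\Phi$ is Gateaux differentiable at each point of $D$. We claim that
$$h_\phi(e)=\sup_{z\in D}\langle\phi'(z),e\rangle. \tag{5.4}$$

The inequality $\ge$ is clear. For the converse, fix a nondegenerate Gaussian measure. Its translates are also nondegenerate. By Fubini's theorem, for almost every $a\in E$ the set $\{t:a+te\in U\setminus D\}$ has Lebesgue measure zero. Such points $a$ are dense, so the supremum (2.1) may be taken over segments starting at them. Integration along these segments proves (5.4).

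Choose $z_n\in D$ with
$$\langle(J\bar\lambda)'(z_n),\bar e\rangle\to h(\bar\lambda,\bar e), \tag{5.5}$$
and put $T_n\phi=\phi'(z_n)$. The operators $T_n:\Phi\to E^*$ have norm at most $1$, and both $\Phi$ and $E$ are separable. After passing to a subsequence, there is therefore a linear $T$ with $\|T\|\le1$ such that $T_n\phi\to T\phi$ weak\* for every $\phi\in\Phi$.

By (5.3) with $w=0$,
$$\langle T_nJ(\bar\lambda+\mu),\bar e\rangle\le h(\bar\lambda,\bar e)+\ell(\mu)+2|\mu|^2.$$
Letting $n\to\infty$ and using (5.5), we get $\langle TJ\mu,\bar e\rangle\le\ell(\mu)+2|\mu|^2$ for all $\mu$. Since $\mu$ can be scaled by any real number,
$$\langle TJ\mu,\bar e\rangle=\ell(\mu). \tag{5.6}$$

*Step 3. Increments in a subspace of finite codimension.* Fix $\phi=J\mu$ with $|\mu|\le1$, and let $\gamma>0$. Take $s$ and $F$ from Lemma 5.2. Shrinking $F$, we may assume that $T\phi$ vanishes on $F$. By Lemma 5.3 there is a compact set $K$ with
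$$\tfrac s3B_E\subset K+sB_F. \tag{5.7}$$

For $t\in\{0,\gamma s\}$ put $\psi_t=J\bar\lambda+t\phi$. By (5.5) and (5.6),
$$\langle T_n\psi_t,\bar e\rangle\to h(\bar\lambda,\bar e)+t\ell(\mu).$$
Hence (5.3) gives numbers $\beta_n\to0$ such that, for both values of $t$ and all $w\in sB_F$,
$$h_{\psi_t}(\bar e\pm w)-\langle T_n\psi_t,\bar e\rangle\le2t^2+\gamma^2s^2+\beta_n.$$

For fixed $n$, apply Lemma 2.2 to $\psi_t$ at $z_n$. As $r\downarrow0$, uniformly in $u\in K$ and $w\in sB_F$,
$$|\psi_t(z_n+ru+rw)-\psi_t(z_n+ru)|\le r\big(2t^2+\gamma^2s^2+\beta_n\big)+o(r).$$
Since $\phi=(\psi_{\gamma s}-\psi_0)/(\gamma s)$, it follows that
$$|\phi(z_n+ru+rw)-\phi(z_n+ru)|\le r\Big(4\gamma s+\frac{2\beta_n}{\gamma s}\Big)+o(r). \tag{5.8}$$

*Step 4. Arbitrary increments.* Let $\|x\|=s/3$, and write $x=u+w$ according to (5.7). Then $\langle T\phi,x\rangle=\langle T\phi,u\rangle$. Also, uniformly in $u\in K$,
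$$\phi(z_n+ru)-\phi(z_n)=r\langle T_n\phi,u\rangle+o(r).$$
Together with (5.8), this yields
$$\operatorname{Lip}(\phi-T\phi)(z_n)\le\frac3s\Big(4\gamma s+\frac{2\beta_n}{\gamma s}+\sup_{u\in K}|\langle T_n\phi-T\phi,u\rangle|\Big).$$
A bounded weak\* null sequence tends to zero uniformly on the compact set $K$. Therefore
$$\limsup_n\operatorname{Lip}(\phi-T\phi)(z_n)\le12\gamma.$$

The number $\gamma$ was arbitrary, and $T$ and $(z_n)$ do not depend on it. This proves (5.1) on the range of $J$. For each $n$, the map $\phi\mapsto\operatorname{Lip}(\phi-T\phi)(z_n)$ is a seminorm bounded by $2\|\phi\|_L$. Hence (5.1) extends to all of $\Phi$. ■

## 6. Embedding of $\Phi$ into the dual, and Lipschitz quotients

**Theorem 6.1** *Let $E$ be separable, with $\bar\rho_E(t)=o(t^2)$. Let $\Phi$ be a family of Lipschitz functions on $X$ satisfying* (a) *and* (wm) *with constant $k$. Then there is a linear map $T$ from the closed span of $\Phi$ into $E^*$ such that*
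$$k\|\phi\|_L\le\|T\phi\|\le\|\phi\|_L.$$
*Consequently, the closed linear families on $X$ with the weak monotonicity property are, up to isomorphism, exactly the closed subspaces of $E^*$.*

*Proof.* By Section 2 we may replace $\Phi$ by its closed span. Since $E^*$ is separable, so is $\Phi$, by Theorem 3.2. Take $T$ and $(z_n)$ from Theorem 5.1. The pointwise Lipschitz constant of the functional $T\phi$ equals $\|T\phi\|$ everywhere. Thus (5.1) gives
$$\|T\phi\|=\lim_n\operatorname{Lip}\phi(z_n), \tag{6.1}$$
and the right-hand side lies between $k\|\phi\|_L$ and $\|\phi\|_L$.

Conversely, every subspace of $E^*$, restricted to $X$, satisfies (wm) with $k=1$. ■

Let $Y$ be a Banach space. A Lipschitz map $f:X\to Y$ is *co-Lipschitz with constant $c>0$* if
$$f(B(x,r))\supset B(f(x),cr)$$
for every open ball $B(x,r)\subset X$. If such a map exists with $X=E$, then $Y$ is called a *Lipschitz quotient* of $E$.

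**Corollary 6.2** *Let $E$ be separable, with $\bar\rho_E(t)=o(t^2)$. Let $f:X\to Y$ be Lipschitz with constant $L$ and co-Lipschitz with constant $c$. Then there is a linear map $S:Y^*\to E^*$ with*
$$c\|y^*\|\le\|Sy^*\|\le L\|y^*\|.$$
*If $E$ is also reflexive, then there is a linear surjection $Q:E\to Y$ with $\|Q\|\le L$ and $Q(B_E)\supset cB_Y$.*

*Proof.* For $y^*\in Y^*$ and $x\in X$,
$$c\|y^*\|\le\operatorname{Lip}(y^*\circ f)(x)\le\|y^*\circ f\|_L\le L\|y^*\|.$$
Thus $\Phi=\{y^*\circ f:y^*\in Y^*\}$ satisfies (a) and (wm). Put $Sy^*=T(y^*\circ f)$. The required bounds follow from (6.1).

If $E$ is reflexive, then $Y^*$ is isomorphic to a closed subspace of a reflexive space, so $Y$ is reflexive. Take $Q=S^*:E\to Y$. The two bounds on $S$ give the two assertions about $Q$. ■

Some assumption on $E$ is needed in Theorem 6.1. By Johnson, Lindenstrauss, Preiss and Schechtman (2002b), every separable Banach space is a Lipschitz quotient of any separable space containing $\ell_1$. Hence $C[0,1]$ carries a family with (wm) isomorphic to $\ell_\infty$, whereas $C[0,1]^*$ does not contain $\ell_\infty$.

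We do not claim that the condition $o(t^2)$ is optimal. In particular, our argument does not decide whether Theorem 6.1 holds for $\ell_p$ with $1<p<2$. Nor does Theorem 5.1 provide a common point of exact Fréchet differentiability.
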